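# The Picard iteration for optimal switching and the dimension of the compensator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the Picard iteration converges for a system of reflected BSDE driven by a marked point process and a Brownian motion, uniformly in the switching cost. There are two modes, each with its own jump intensity, and the cost is constant. The reference compensator is deterministic and Ahlfors regular of dimension $d\in(0,1]$. The advantage of one mode over the other is assumed to vanish linearly along a $1/2$-Hölder boundary for the Brownian motion. The error after $n$ steps is then of order $n^{-2/(2d-1)}$ if $d>1/2$, it is $\exp(-\Theta(n^{1/3}))$ if $d=1/2$, and it is $\exp(-\Theta(n))$ if $d<1/2$. For an explicit model whose compensator is a Brownian local time, the logarithm of the error is asymptotic to $-(3\pi^4n/2)^{1/3}$.

**Keywords:** reflected BSDE, optimal switching, marked point processes, singular compensator, rate of convergence.

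## 1 Introduction

A standard way to solve an optimal switching problem is to allow at most $n$ switches and let $n$ grow. Each step is an optimal stopping problem whose obstacle comes from the previous step. This Picard iteration is the basis of the numerical method in [3] and of the existence proofs in [6, 9].

Foresta [8], building on the BSDE theory of [4], carries it out when the noise consists of a Brownian motion $W$ and a marked point process. In mode $i$ the point process has compensator $\rho^i_t(e)\phi_t(de)dA_t$. The process $A$ is continuous but may be singular, for instance a Cantor function. Without $W$, a time change would turn $A$ into the usual clock. With $W$ there are two clocks, and no time change simplifies both. We ask whether the geometry of $A$, which plays no role in the existence theory, determines the speed of the iteration.

Let $Y^i$ be the value in mode $i$, and let $Y^{i,n}$ be the $n$-th iterate. We consider two modes and a constant switching cost $c$. Let $\mathcal E_n$ be the largest value of $Y^i_t-Y^{i,n}_t$ over modes, times, outcomes and costs $c>0$. We assume that $dA$ is deterministic and Ahlfors regular of dimension $d$. We also assume a transversality condition: when switching is free, the advantage of one mode vanishes linearly as $W$ crosses a boundary which is $1/2$-Hölder between jumps. We prove that
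$$
\mathcal E_n\asymp n^{-\frac{2}{2d-1}}\quad(d>\tfrac12),\qquad
\log\frac1{\mathcal E_n}\asymp n^{1/3}\quad(d=\tfrac12),\qquad
\log\frac1{\mathcal E_n}\asymp n\quad(d<\tfrac12).
$$
Thus the rate is $n^{-2}$ for the Lebesgue clock and about $n^{-7.64}$ for the middle-thirds Cantor function. We also treat one explicit model with a random clock of the critical dimension, the local time of a second Brownian motion. There we find the constant in front of $n^{1/3}$.

For a fixed positive cost, geometric convergence of iterations of this kind goes back to Hanouzet and Joly [10]; see [13] for a recent treatment. The ratio in those estimates tends to one as the cost vanishes. The effect of a small cost on the value itself is studied for diffusions in [2, 5]. We know of no earlier sharp rate for the iteration that is uniform in the cost, nor of one that depends on the dimension of a singular compensator.

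Two ingredients have precedents elsewhere. It is classical that $1/2$ is the critical dimension for a set of times to contain Brownian zeros [11]; see [1] for Hölder and Cantor drifts. Here we need tail estimates for the number of sign changes along such a set. The exponent $1/3$ and the curved barriers of Section 5 are familiar from branching processes with absorption [7, 12].

The paper is organized as follows. Section 2 gives the assumptions and the main theorem. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 treats the local time compensator. The appendices contain the facts on regular sets, the crossing estimates and an example.

## 2 Framework and objectives

The horizon is $T=1$. Let $A$ be deterministic, continuous and nondecreasing, with $A_0=0$. Write $\mu=dA$ and $F=\operatorname{supp}\mu\subset[0,1]$.

**Assumption (R).** $F$ is nonempty, and for some $d\in(0,1]$ and $C_0\ge1$,
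$$C_0^{-1}r^d\le\mu([t-r,t+r])\le C_0r^d\qquad(t\in F,\ 0<r\le1).$$

Under $\mathbb P$, let $p$ be a marked point process with marks in a Borel space $E$ and compensator $\phi(de)dA_t$, where $\phi$ is a probability. Let $W$ be an independent real Brownian motion, and let $(\mathcal F_t)$ be the completed filtration they generate. Put $q=p-\phi\,dA$ and $N_t=p((0,t]\times E)$. The modes are $i=\pm1$, and each switch costs $c>0$.

**Assumption (D).** The terminal reward $\xi$ is $\mathcal F_1$-measurable and square integrable. The gains $f^i$ are progressive, with $\mathbb E\int_0^1|f^i_s|^2dA_s<\infty$. The kernels $\rho^i$ are predictable, with $0\le\rho^i\le M$ for some $M\ge1$.

A gain $g_s\,ds$ common to both modes can be included in $\xi$.

A strategy $\mathbf a$ starting from $(t,i)$ is a sequence of stopping times $t=\theta_0\le\theta_1\le\dots\le1$ such that the number of switches $\nu=\#\{k\ge1:\theta_k<1\}$ is finite. On $(\theta_k,\theta_{k+1}]$ the mode is $a_s=\alpha_k=(-1)^ki$. The probability $\mathbb P^{\mathbf a}$ agrees with $\mathbb P$ on $\mathcal F_t$, and after $t$ it gives $p$ the compensator $\rho_s^{a_s}(e)\phi(de)dA_s$. Its density is a Doléans-Dade exponential, and
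$$\frac{d\mathbb P^{\mathbf a}}{d\mathbb P}\le e^{A_1}M^{N_1-N_t}.\tag{1}$$
The right side is independent of $\mathcal F_t$ and has all moments. The expected gain is
$$J(t,i,\mathbf a)=\mathbb E^{\mathbf a}\Big[\xi+\int_t^1f_s^{a_s}dA_s-c\nu\,\Big|\,\mathcal F_t\Big].$$

Set $H^i_s(u)=f^i_s+\int_Eu(e)(\rho^i_s(e)-1)\phi(de)$. The system of reflected BSDE is
$$
\begin{cases}
Y^i_t=\xi+\int_t^1H^i_s(U^i_s)dA_s-\int_t^1\!\int_EU^i_s(e)q(ds\,de)-\int_t^1Z^i_sdW_s+K^i_1-K^i_t,\\[2pt]
Y^i_t\ge Y^{-i}_t-c,\qquad\int_0^1(Y^i_{t-}-Y^{-i}_{t-}+c)\,dK^i_t=0.
\end{cases}\tag{2}
$$
The iterate $Y^{i,0}$ solves the first line with $K=0$. For $n\ge1$, $Y^{i,n}$ solves (2) with the known obstacle $Y^{-i,n-1}-c$.

We use the following facts from [8, Propositions 2.2, 3.2, 3.4 and Theorems 3.1, 4.1, A.1].

- These equations, as well as Lipschitz BSDE without reflection, have square integrable solutions. Moreover $Y^{i,n}\uparrow Y^i$, and $K^i$ is continuous.
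- Integrals of square integrable fields against $W$ and against the $\mathbb P^{\mathbf a}$-compensated measure are $\mathbb P^{\mathbf a}$-martingales.
- $Y^i_t=\operatorname{ess\,sup}_{\mathbf a}J(t,i,\mathbf a)$. An optimal strategy $\mathbf a^*$ leaves mode $j$ as soon as $Y^j=Y^{-j}-c$.

Let $(\bar Y,\bar U,\bar Z)$ solve the BSDE with terminal value $\xi$, generator $\max_iH^i$ and no reflection. It describes free switching. Define the *gap*
$$\Delta_t=H^{+}_t(\bar U_t)-H^{-}_t(\bar U_t),$$
and put $h(x)=\max(-1,\min(x,1))$.

**Assumption (T).** There are constants $L,\kappa$ and a càdlàg process $b$, adapted to the filtration of $p$, such that:

1. $|b_t-b_s|\le L|t-s|^{1/2}$ whenever $N_s=N_t$;
2. with $X=W-b$, we have $\Delta_t=\Lambda_th(X_t)$ and $\kappa^{-1}\le\Lambda_t\le\kappa$, $dA\otimes d\mathbb P$-a.e.

*Remark 2.1.* Take $\xi=N_1$, $f^i=0$ and $\rho^\pm=1\pm h(W)$, so that the controller maximizes the expected number of points. Then $\bar U=1$ and $\Delta=2h(W)$, and (T) holds for every $d$. For $d\ge1/2$, Appendix C verifies (T) for a class of controlled Markov chains in which $b$ depends on the solution.

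We measure the error by
$$
e_n(c)=\max_i\Big\|\sup_t(Y^i_t-Y^{i,n}_t)\Big\|_{L^\infty},\qquad
\mathcal E_n=\sup_{c>0}e_n(c),\qquad
\underline{\mathcal E}_n=\min_i\liminf_{c\downarrow0}(Y^i_0-Y^{i,n}_0).
$$

**Theorem 2.1.** *Under (R), (D) and (T) there is a constant $C$ such that, for all large $n$:*

1. *if $d>1/2$, then $C^{-1}n^{-2/(2d-1)}\le\underline{\mathcal E}_n\le\mathcal E_n\le Cn^{-2/(2d-1)}$;*
2. *if $d=1/2$, then $e^{-Cn^{1/3}}\le\underline{\mathcal E}_n\le\mathcal E_n\le e^{-n^{1/3}/C}$;*
3. *if $d<1/2$, then $e^{-Cn}\le\underline{\mathcal E}_n\le\mathcal E_n\le e^{-n/C}$.*

Below, $C$ and $\gamma$ are large and small positive constants which may change from line to line. Neither they nor the constants implied by $\lesssim$ and $\asymp$ depend on $c$, on $n$ or on the starting time.

We first rewrite the problem as one of following the sign of the gap.

**Proposition 2.1.** *For every $n$,*
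$$
\bar Y_t-Y^{i,n}_t=\operatorname*{ess\,inf}_{\mathbf a:\ \nu\le n}\mathbb E^{\mathbf a}\Big[\int_t^1(a_s\Delta_s)^-dA_s+c\nu\,\Big|\,\mathcal F_t\Big].\tag{3}
$$
*The same formula without the constraint on $\nu$ gives $\bar Y_t-Y^i_t$.*

*Proof.* For $l<k$, write the equation of $Y^{\alpha_l,n+k-l}$ on $(\theta_l,\theta_{l+1}]$. The terms in $U$ and $Z$ form a $\mathbb P^{\mathbf a}$-martingale. Dropping the increasing processes and using the obstacles, we get
$$
Y^{i,n+k}_t\ge\mathbb E^{\mathbf a}\Big[\int_t^{\theta_k}f^{a_s}_sdA_s-c(\nu\wedge k)+Y^{\alpha_k,n}_{\theta_k}\,\Big|\,\mathcal F_t\Big].\tag{4}
$$
Suppose each switch is made as soon as the current iterate is within $\delta$ of its obstacle. Then the increasing processes do not move, and (4) is an equality up to $k\delta$. Taking $n=0$ shows that $Y^{i,k}_t$ is the essential supremum of $J$ over $\nu\le k$.

Finally $\max_jH^j_s(\bar U_s)-H^{a_s}_s(\bar U_s)=(a_s\Delta_s)^-$. Hence $\bar Y_t-J(t,i,\mathbf a)$ is the conditional expectation in (3). ∎

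Put $\ell(c)=\max_i\|\sup_t(\bar Y_t-Y^i_t)\|_{L^\infty}$. By (3), both $\ell(c)$ and $e_0(c)$ are at most $\kappa A_1$. The right side of (3) increases with $c$, so
$$e_n(c)\le e_n(c')+\ell(c')\qquad(c\le c').\tag{5}$$
All these processes are càdlàg, so it is enough to bound them at deterministic times.

## 3 Upper bounds for the Picard iteration

We need three estimates on $X$ along $F$. For $\varepsilon\ge0$, let $\chi_\varepsilon(s)$ be the supremum of the integers $m$ for which there are $t_0<\dots<t_m$ in $F\cap[s,1]$ with $X_{t_{l-1}}X_{t_l}<0$ and $|X_{t_l}|\ge\varepsilon$ for all $l$. It is zero if there are no such points. For $0<\varepsilon\le1$ define:

| | $d>1/2$ | $d=1/2$ | $d<1/2$ |
|---|---|---|---|
| $R(\varepsilon)$ | $\varepsilon^2$ | $\varepsilon^2\log(2/\varepsilon)$ | $\varepsilon^{1+2d}$ |
| $S(\varepsilon)$ | $\varepsilon^{1-2d}$ | $\log^2(2/\varepsilon)$ | $\log(2/\varepsilon)$ |

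**Lemma 3.1.** *Let $\mathcal G_t=\mathcal F_t\vee\sigma(p)$, let $\tau$ be a stopping time, and let $\varepsilon,\delta\in(0,1]$. Then:*

*(a)* $\ \varepsilon\,\mathbb E\big[\int_\tau^1\mathbf 1_{\{|X_t|\le\varepsilon\}}dA_t\,\big|\,\mathcal G_\tau\big]\lesssim R(\varepsilon)$;

*(b)* $\ \mathbb E[\chi_\varepsilon(s)\mid\mathcal G_s]\lesssim(1+N_1-N_s)S(\varepsilon)$;

*(c) if $d<1/2$, then* $\mathbb P(\chi_0(s+\delta)\ge m\mid\mathcal F_s)\lesssim\delta^{-1/2}e^{-\gamma m}$.

The proof is in Appendix B. Parts (a) and (b) give a recursion for the error.

**Proposition 3.1.** *For $0<\varepsilon\le1$ we have $\ell(c)\lesssim R(\varepsilon)+cS(\varepsilon)$. There is a constant $C_1$ such that, for $n\ge0$ and $k\ge1$,*
$$\mathcal E_{n+k}\le C_1R(\varepsilon)+\frac{C_1S(\varepsilon)}{k}\,\mathcal E_n.\tag{6}$$

*Proof.* Starting at time $s$, leave mode $j$ at the first $t\in F$ with $jX_t\le-\varepsilon$. Then $\nu\le1+\chi_\varepsilon(s)$, and $(a_t\Delta_t)^-\le\kappa\varepsilon\mathbf 1_{\{|X_t|\le\varepsilon\}}$ for $\mu$-a.e. $t$. Use this strategy in Proposition 2.1, bound the density by (1), and condition on $\mathcal G_s$. Lemma 3.1 gives the bound on $\ell(c)$.

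Along $\mathbf a^*$, relation (4) is an equality when the iterates are replaced by the solution of (2). Subtract (4) from this equality, and recall that all the processes equal $\xi$ at time $1$. We obtain
$$
Y^i_t-Y^{i,n+k}_t\le e_n(c)\,\mathbb P^{\mathbf a^*}(\theta_k<1\mid\mathcal F_t)\le\frac{\ell(c)}{ck}\,e_n(c).\tag{7}
$$
The second inequality follows from $c\,\mathbb E^{\mathbf a^*}[\nu\mid\mathcal F_t]\le\bar Y_t-Y^i_t$.

Let $c'=R(\varepsilon)/S(\varepsilon)$. For $c\ge c'$ we have $\ell(c)/c\lesssim S(\varepsilon)$, and we apply (7). For $c<c'$ we apply (5), with $\ell(c')\lesssim R(\varepsilon)$. ∎

*Proof of the upper bounds for $d\ge1/2$.* Let $d>1/2$ and $\beta=2/(2d-1)$. For large $n$, take $k=n$ and choose $\varepsilon$ with $C_1S(\varepsilon)=2^{-\beta-1}n$. Then $R(\varepsilon)\asymp n^{-\beta}$, and (6) gives
$$(2n)^\beta\mathcal E_{2n}\le C+\tfrac12n^\beta\mathcal E_n.$$
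So $n^\beta\mathcal E_n$ is bounded along the powers of two. Since $\mathcal E_n$ is nonincreasing, it is bounded for all $n$.

Let $d=1/2$. Iterating (6) with $k=\lceil2C_1S(\varepsilon)\rceil$ gives
$$\mathcal E_n\le2C_1R(\varepsilon)+2^{-\lfloor n/k\rfloor}\mathcal E_0.$$
Take $\varepsilon=\exp(-n^{1/3})$, so that $k\asymp n^{2/3}$. ∎

For $d<1/2$ the recursion only gives $e^{-\gamma\sqrt n}$. To improve on this, we show that most switches of $\mathbf a^*$ correspond to sign changes of $X$ along $F$.

**Lemma 3.2.** *Let $(\theta_k,\alpha_k)$ be the strategy $\mathbf a^*$, let $k\ge1$, and let $\sigma\in[\theta_k,\theta_{k+1}]$ be a stopping time. Then*
$$
2c\,\mathbb P(\sigma=\theta_{k+1}<1\mid\mathcal F_{\theta_k})\le\mathbb E\Big[\int_{\theta_k}^\sigma\big(\alpha_k\Delta_t+2M\ell(c)\big)^+dA_t\,\Big|\,\mathcal F_{\theta_k}\Big].
$$

*Proof.* The process $\bar Y-Y^i$ takes values in $[0,\ell(c)]$, and its jumps are given by $\bar U-U^i$. The predictable set $\{|\bar U-U^i|>\ell(c)\}$ is therefore not charged by $p$, hence not by its compensator. It follows that $|H^i(U^i)-H^i(\bar U)|\le M\ell(c)$ a.e.

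Work on $\{\theta_k<1\}$ and put $D=Y^{\alpha_k}-Y^{-\alpha_k}$. Then $D\le c$, $D_{\theta_k}=c$, and $D_{\theta_{k+1}}=-c$ if $\theta_{k+1}<1$. The process $K^{\alpha_k}$ is constant on $[\theta_k,\theta_{k+1}]$. On this interval, by (2),
$$D_t+\int_{\theta_k}^t(\alpha_k\Delta_s+2M\ell(c))\,dA_s$$
is therefore a $\mathbb P$-submartingale. Stop it at $\sigma$. ∎

*Proof of the upper bound for $d<1/2$.* Let $\mathbf a^*$ start at time $s$. Proposition 3.1 with $\varepsilon=c$ gives $\ell(c)\lesssim c\log(2/c)$ for $c\le1$.

*Step 1.* Call $k\ge1$ *spurious* if $\theta_{k+1}<1$ and $\alpha_kX\le0$ on $F\cap[\theta_k,\theta_{k+1})$. This event belongs to $\mathcal F_{\theta_{k+1}}$. Apply Lemma 3.2 with
$$\sigma=\theta_{k+1}\wedge\inf\{t\ge\theta_k:t\in F,\ \alpha_kX_t>0\}.$$
By (T), for small $c$ the integrand is at most $2M\ell(c)\mathbf 1_{\{|X_t|\le2M\kappa\ell(c)\}}$. Lemma 3.1(a) gives
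$$\mathbb P(k\text{ is spurious}\mid\mathcal F_{\theta_k})\lesssim\ell(c)^{1+2d}/c.$$
The right side tends to zero with $c$. Choose $c_0\le1$ so that this probability is at most $2^{-8}$ for $c\le c_0$.

*Step 2.* Let $c\le c_0$. By a union bound over subsets, the conditional probability that at least $n/4$ of the indices $2,\dots,n+1$ are spurious is at most $2^n2^{-2n}$. Lemma 3.2 with $k=1$ and $\sigma=\theta_2\wedge(\theta_1+\delta)$ gives
$$\mathbb P(\theta_2<1,\ \theta_2\le s+\delta\mid\mathcal F_s)\lesssim\delta^d/c.$$
Suppose that $\theta_{n+2}<1$ and that neither of these two events occurs. Then at least $n/2-1$ pairs of consecutive indices in $\{2,\dots,n+1\}$ contain no spurious index. Each such pair gives a sign change, so $\chi_0(s+\delta)\ge n/2-1$. By Lemma 3.1(c),
$$\mathbb P(\theta_{n+2}<1\mid\mathcal F_s)\lesssim2^{-n}+\delta^d/c+\delta^{-1/2}e^{-\gamma n}.$$
Take $\delta=e^{-\gamma n}$, and pass to $\mathbb P^{\mathbf a^*}$ by (1) and the Cauchy–Schwarz inequality. The first inequality in (7) then gives
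$$e_n(c)\lesssim c^{-1/2}e^{-\gamma_1n}\qquad(c\le c_0)$$
for some $\gamma_1>0$.

*Step 3.* Put $c_n=e^{-\gamma_1n}$. Step 2 gives the required bound for $c_n\le c\le c_0$, and (5) extends it to $c<c_n$. For $c>c_0$, relation (7) shows that $e_n(c)$ is at least halved every $\lceil2\kappa A_1/c_0\rceil$ steps. ∎

## 4 Lower bounds

On $\{N_1=0\}$ the boundary $b$ equals a deterministic $1/2$-Hölder function $b^0$. Put $X^0=W-b^0$ and
$$\mathcal L_n=\inf_a\int_0^1(a_th(X^0_t))^-dA_t.$$
The infimum is taken path by path, over all step functions $a:[0,1]\to\{\pm1\}$ with at most $n$ jumps.

The event $\{N_1=0\}$ has probability $e^{-A_1}$ and is independent of $W$. On it, the density of any $\mathbb P^{\mathbf a}$ is at least $e^{(1-M)A_1}$. Also $\ell(c)\to0$ as $c\to0$, by Proposition 3.1. Thus (3) gives
$$\underline{\mathcal E}_n\ge\kappa^{-1}e^{-MA_1}\,\mathbb E\mathcal L_n.\tag{8}$$

*Proof of the lower bound for $d>1/2$.* Fix $t_0>0$ with $\mu([t_0,1])>0$. For small $r$, a maximal $3r$-separated subset of $F\cap[t_0,1]$ has at least $\gamma r^{-d}$ points.

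For each such point $t$, cut $[t-r,t+r]\cap[0,1]$ into three intervals of equal mass. By (R) each has mass at least $\gamma r^d$, and hence length at least $\gamma r$. Call $t$ *good* if $X^0\ge\sqrt r$ on the first interval and $X^0\le-\sqrt r$ on the third.

We have $\mathbb P(|X^0_{t-2r}|\le\sqrt r)\gtrsim\sqrt r$. On this event, $t$ is good provided that $W-W_{t-2r}$ stays above $(2+2L)\sqrt r$ on the first interval and below $-(2+2L)\sqrt r$ on the third. By scaling, this independent event has probability at least $\gamma$. So the expected number of good points is at least $\gamma r^{1/2-d}$.

A step function with at most $n$ jumps is constant on all but $n$ of the disjoint intervals $[t-r,t+r]$. Each remaining good point costs at least $\gamma r^{1/2+d}$. Therefore
$$\mathbb E\mathcal L_n\gtrsim r^{1/2+d}\big(\gamma r^{1/2-d}-n\big).$$
Choose $r$ with $\gamma r^{1/2-d}=2n$. The right side is then of order $r\asymp n^{-2/(2d-1)}$. ∎

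For $d\le1/2$ many sign changes are unlikely, and we must count them at all scales together. We use the clusters of Appendix A. These are closed intervals forming a tree. A cluster of level $j$ has length $\asymp\lambda^j$, mass $\asymp\lambda^{jd}$ and at least two children.

Let $Q'$ and $Q''$ be the first two children of a cluster $Q$ of level $j$. Let $(u_Q,v_Q)$ be the gap between them; its length lies in $(\lambda^{j+1},\lambda^j]$. Define
$$\Gamma_Q=\big\{\lambda^{-j/2}X^0_{u_Q}\in[1,2],\quad\lambda^{-j/2}X^0_{v_Q}\in[-2,-1]\big\}.$$
Let $\mathcal N_k$ be the number of clusters of level at most $k$ for which $\Gamma_Q$ occurs.

**Lemma 4.1.** *If $d\le1/2$ and $k$ is large, then*
$$\mathbb E\mathcal L_n\ge\gamma\lambda^{2k}\big(\mathbb P(\mathcal N_k>n)-\exp(-\gamma\lambda^{-k})\big).$$

*Proof.* Distinct clusters give distinct gaps. Any two of the gaps in question are separated by a cluster of level $k+1$. So the intervals $[u_Q-\lambda^{2k},v_Q+\lambda^{2k}]$ are disjoint for large $k$.

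Outside an event of probability at most $\exp(-\gamma\lambda^{-k})$, we have $|X^0_t-X^0_s|\le\frac12\lambda^{k/2}$ whenever $|t-s|\le\lambda^{2k}$. If also $\mathcal N_k>n$, any competitor in $\mathcal L_n$ is constant on one of these intervals for which $\Gamma_Q$ occurs. It then has the wrong sign near $u_Q$ or near $v_Q$. This costs at least $\gamma\lambda^{k/2}\lambda^{2kd}\ge\gamma\lambda^{2k}$. ∎

Let $Q_*$ be the second child of the root, so that $Q_*\subset[\lambda,1]$. A *chain* is a family of disjoint clusters $Q_1,\dots,Q_m\subset Q_*$, listed from left to right. Let $j_l$ be the level of $Q_l$, and let $g_l$ be the level of the smallest cluster containing $Q_l\cup Q_{l+1}$. The *weight* of the chain is
$$w=\prod_{l=1}^m\lambda^{j_l/2}\prod_{l=1}^{m-1}\lambda^{-g_l/2}.$$

**Lemma 4.2.** *Every chain satisfies $\mathbb P(\Gamma_{Q_1}\cap\dots\cap\Gamma_{Q_m})\ge\gamma^mw$.*

*Proof.* We apply the Markov property at the endpoints of the gaps. The condition at $u_{Q_1}$ has probability at least $\gamma\lambda^{j_1/2}$. Given the condition at $u_{Q_l}$, the one at $v_{Q_l}$ has probability at least $\gamma$.

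The time from $v_{Q_l}$ to $u_{Q_{l+1}}$ is of order $\lambda^{g_l}$. The prescribed values of $X^0$ at these two times, and the increment of $b^0$ between them, are $O(\lambda^{g_l/2})$. So the transition density is at least $\gamma\lambda^{-g_l/2}$ on the target interval, whose length is $\lambda^{j_{l+1}/2}$. ∎

*Proof of the lower bound for $d<1/2$.* Put $P_1=Q_*$, $P_{l+1}=P_l''$ and $Q_l=P_l'$. Then $j_l=l+1$ and $g_l=l$, so the chain $Q_1,\dots,Q_{n+1}$ has weight $\lambda^{n+1}$. Hence $\mathbb P(\mathcal N_{n+2}>n)\ge e^{-Cn}$. Apply Lemma 4.1 and (8). ∎

In the critical case we sum over many chains.

**Proposition 4.1.** *If $d=1/2$ and $m=2^r$ with $r\in\mathbb N$, then $\mathbb P(\mathcal N_{2m}>\gamma m^3)\ge e^{-Cm}$.*

*Proof. Step 1.* Since $d=1/2$, comparing masses shows that a cluster of level $j$ contains $\asymp\lambda^{(j-g)/2}$ clusters of any level $g\ge j$.

For $Q\subset Q_*$, let $\Sigma_i(Q)$ be the total weight of the chains made of $2^i$ clusters contained in $Q$, all of level at most $2m$. Put $k_i=m2^{-i}$. We claim that, for $0\le i\le r$ and $Q$ of level $j\le k_i$,
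$$\Sigma_i(Q)\ge\sigma_i\lambda^{j/2},\qquad\text{where }\sigma_0=\gamma k_0,\quad\sigma_i=\gamma k_i\sigma_{i-1}^2.$$

Consider the clusters $P\subset Q$ of level $g\in[k_i,2k_i-1]$. The sum of $\lambda^{g/2}$ over them is at least $\gamma k_i\lambda^{j/2}$. This proves the claim for $i=0$.

For $i\ge1$, join a chain of $2^{i-1}$ clusters in $P'$ to another in $P''$. Both children have level $g+1\le k_{i-1}$. By induction, the resulting chains have total weight at least
$$\sigma_{i-1}^2\lambda^{g+1}\lambda^{-g/2}=\lambda\,\sigma_{i-1}^2\lambda^{g/2}.$$
Different clusters $P$ give different chains, because $P$ is the smallest cluster containing the chain. Summing over $P$ proves the claim.

Since $\sum_{i\ge0}i2^{-i}=2$,
$$\sigma_r=\prod_{i=0}^r(\gamma m2^{-i})^{m2^{-i}}\ge(\gamma m)^{2m-1}4^{-m}.$$
The cluster $Q_*$ has level $1=k_r$. By Lemma 4.2, after decreasing $\gamma$,
$$\mathbb E\,\mathcal N_{2m}^m\ge m!\;\mathbb E\binom{\mathcal N_{2m}}m\ge(\gamma m^3)^m.\tag{9}$$

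*Step 2.* Let $Q$ have level $j$ and let $s\le u_Q$. Then $v_Q-s\gtrsim\lambda^j+|t-s|$ for all $t\in Q$. Hence
$$\mathbb P(\Gamma_Q\mid\mathcal F_s)\le\frac{\lambda^{j/2}}{\sqrt{v_Q-s}}\lesssim\int_Q\frac{\mu(dt)}{\sqrt{\lambda^j+|t-s|}}.$$
By (13) in Appendix B, the sum over all such $Q$ of level at most $2m$ is at most $C\sum_{j\le2m}(j+1)\le Cm^2$.

Expand $\mathcal N_{2m}^{2m}$, order the gaps from left to right, and condition successively. Allowing for repeated clusters, we obtain
$$\mathbb E\,\mathcal N_{2m}^{2m}\le(2m)!\,(1+Cm^2)^{2m}\le(Cm^3)^{2m}.$$
Together with (9), the Paley–Zygmund inequality for $\mathcal N_{2m}^m$ gives the result. ∎

*Proof of the lower bound for $d=1/2$.* Let $m$ be the least power of two with $\gamma m^3\ge n$, so that $m\asymp n^{1/3}$. Proposition 4.1 and Lemma 4.1 with $k=2m$ give $\mathbb E\mathcal L_n\ge e^{-Cm}$ for large $n$. By (8), this completes the proof of Theorem 2.1. ∎

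## 5 A local time compensator

In this section $W=(W^1,W^2)$ is a planar Brownian motion started at the origin, and $A$ is the local time of $W^2$ at zero. As in Remark 2.1, the controller maximizes the expected number of points of a process with compensator $(1+a_th(W^1_t))dA_t$.

This model lies outside Section 2, since $A$ depends on $W$. We therefore define the iterates directly as control values:
$$J_n(c)=\sup_{\nu\le n}\mathbb E\Big[\int_0^1(1+a_th(W^1_t))dA_t-c\nu\Big].$$
Strategies are adapted to $W$ and start from $(0,+1)$. We write $J_\infty(c)$ for the value with no bound on $\nu$.

**Theorem 5.1.** *In this model,*
$$\lim_{n\to\infty}n^{-1/3}\log\sup_{c>0}\big(J_\infty(c)-J_n(c)\big)=-\Big(\frac{3\pi^4}{2}\Big)^{1/3}.$$

We first replace the horizon by the exit time $\sigma$ of $W$ from the unit disc. Put
$$v_n=\inf_{\nu\le n}\mathbb E\int_0^\sigma(a_tW^1_t)^-dA_t,$$
where $\nu$ now counts the switches before $\sigma$.

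**Proposition 5.1.** *We have $n^{-1/3}\log v_n\to-(3\pi^4/2)^{1/3}$.*

*Proof. Step 1.* We use logarithmic polar coordinates, as in the study of windings [14]. For $z=(x_1,x_2)$, let $y=-\log|z|$ and $\vartheta=|\arg z|\in[0,\pi]$. If $u=\omega y+\text{const}$, the function
$$\Theta(z)=\sin u\,\cosh(\omega\vartheta)$$
is harmonic off the negative real axis. Away from the origin, in the sense of distributions,
$$\tfrac12\nabla^2\Theta=-\omega\sinh(\pi\omega)\,\frac{\sin u}{|x_1|}\,\mathbf 1_{\{x_1<0\}}\,dx_1\,\delta_0(dx_2).\tag{10}$$

Suppose $\psi$ is continuous on the closed disc and $\frac12\nabla^2\psi\ge-g(x_1)dx_1\delta_0(dx_2)$, with $g\ge0$ bounded. Then $\psi(W_t)+\int_0^tg(W^1_s)dA_s$ is a submartingale up to $\sigma$. Indeed, subtracting the Green potential $\mathbb E_z\int_0^\sigma g(W^1_s)dA_s$ from $\psi$ leaves a subharmonic function. The same holds with $-W$ in place of $W$.

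Fix $\epsilon\in(0,1/10)$. For a number $u_*$ to be chosen, put
$$
\beta^3=\tfrac34\pi^2u_*^2,\qquad y_m=\beta(m+m_0)^{1/3},\qquad\omega_m=\frac{u_*}{y_m},\qquad\Pi_m=\prod_{l=1}^m\frac1{\cosh(\pi\omega_l)}.
$$
Take $m_0$ so large that $\omega_0\sinh(\pi\omega_0)\le1$ and $\cos\epsilon\,\cosh(\pi\omega_0)<\cos(\epsilon/2)$. Constants may now depend on $\epsilon$. Since $\log\cosh x=x^2/2+O(x^4)$,
$$\Pi_m\asymp e^{-2y_m}.\tag{11}$$
Given a strategy, write $m_t$ for the number of switches it has left at time $t$.

*Step 2: lower bound.* Take $u_*=\pi/2+\epsilon$ and $u=\omega y$. For $\omega\le\omega_0$ define
$$
\psi_\omega=\begin{cases}\Theta,&u\le\pi/2,\\ \max(\Theta,\cos(\epsilon/2)),&\pi/2\le u\le u_*,\\ \cos(\epsilon/2),&u\ge u_*.\end{cases}
$$
Adjacent formulas agree in a neighbourhood of each interface, and $\psi_\omega$ vanishes on the unit circle. By (10), $\psi_{\omega_m}$ satisfies the inequality of Step 1 with $g(x_1)=|x_1|^{-1}\mathbf 1_{\{x_1\le-e^{-y_m}\}}$.

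Let $s(u)=\sin(\min(u,\pi/2+\epsilon/2))$. Then $s(u)\le\psi_\omega\le s(u)\cosh(\pi\omega)$, and $us(u)$ is nondecreasing. Since $\omega_m\le\omega_{m-1}$, it follows that
$$\psi_{\omega_m}(z)\le\cosh(\pi\omega_m)\,\frac{\omega_{m-1}}{\omega_m}\,\psi_{\omega_{m-1}}(-z).\tag{12}$$

Put $\kappa_m=\gamma\omega_m\Pi_m$. By (11) we may choose $\gamma$ so that $\kappa_m\le e^{-2y_m}$ for all $m$. For any strategy with at most $n$ switches, consider
$$\kappa_{m_t}\psi_{\omega_{m_t}}(a_tW_t)+\int_0^t(a_sW^1_s)^-dA_s.$$
Between switches this is a submartingale, because $\kappa_m/|x_1|\le|x_1|$ when $|x_1|\ge e^{-y_m}$. At a switch it does not decrease, by (12). Stopping at $\sigma$ gives
$$v_n\ge\kappa_n\cos(\epsilon/2)\gtrsim n^{-1/3}e^{-2y_n}.$$

*Step 3: upper bound.* Take $u_*=\pi/2-2\epsilon$ and $u=\epsilon+\omega y$. Put $\varphi_\omega=\min(\Theta,\cos(\epsilon/2))$ for $u\le\pi/2$, and $\varphi_\omega=\cos(\epsilon/2)$ otherwise. By (10) this function is superharmonic. It takes values in $[\sin\epsilon,1]$, and $\varphi_{\omega_m}=\Theta$ where $y\le y_m$.

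Use the following strategy. With $m\ge1$ switches left, switch when $a_tW_t$ hits the segment $(-1,-e^{-y_m}]\times\{0\}$. At a point $z$ of this segment, concavity of $\sin(\min(u,\pi/2))$ gives
$$
\varphi_{\omega_{m-1}}(-z)\le\frac{\omega_{m-1}}{\omega_m}\sin(\epsilon+\omega_my)=\frac{\omega_{m-1}}{\omega_m}\,\frac{\varphi_{\omega_m}(z)}{\cosh(\pi\omega_m)}.
$$
Hence $\omega_{m_t}^{-1}\Pi_{m_t}\varphi_{\omega_{m_t}}(a_tW_t)$ is a supermartingale. By (11), the probability that $m_t$ reaches $m$ before $\sigma$ is at most $C(y_n/y_m)e^{-2(y_n-y_m)}$.

While $m_t=m\ge1$, loss occurs only where $|W^1|\le e^{-y_m}$. The Green function of the disc is at most $\pi^{-1}\log(2/|z-z'|)$. So the expected loss in this stage, given that it is reached, is at most $Cy_me^{-2y_m}$. The same bound holds for $m=0$ after increasing $C$. Summing over $m$,
$$v_n\lesssim n^{4/3}e^{-2y_n}.$$

In both Step 2 and Step 3, $2\beta\to(3\pi^4/2)^{1/3}$ as $\epsilon\to0$. ∎

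*Proof of Theorem 5.1.* Let $w_n=\inf_{\nu\le n}\mathbb E\int_0^1(a_th(W^1_t))^-dA_t$. By scaling, the disc problem with radius $r$ has value $r^2v_n$. The probability of staying in the disc of radius $1/n$ until time $1$ is $O(e^{-\gamma n^2})$. So is the probability of leaving the disc of radius $n$ before time $1$. Since $A_1$ and $A_\sigma$ are square integrable,
$$n^{-2}v_n-Ce^{-\gamma n^2}\le w_n\le n^2v_n+Ce^{-\gamma n^2}.$$
Thus $\log w_n\sim\log v_n$. It remains to prove that $\sup_{c>0}(J_\infty(c)-J_n(c))=2w_n$.

We have $ah=|h|-2(ah)^-$. Hence $J_\infty(c)-J_n(c)\ge2w_n-2w_m-cm$ for every $m$. Letting $c\to0$ and then $m\to\infty$ gives one inequality.

For the other, let $\mathbf a$ be any strategy, and let $\mathbf a'$ have at most $n$ switches. Define $\tilde{\mathbf a}$ to leave its current mode as soon as both $\mathbf a$ and $\mathbf a'$ are in the other mode. (This rule is Muller's C-element from circuit design.) Then $\tilde{\mathbf a}$ switches no more often than either strategy, and $\tilde a_t\in\{a_t,a'_t\}$. Therefore
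$$(\tilde a_th(W^1_t))^-\le(a_th(W^1_t))^-+(a'_th(W^1_t))^-.$$
Optimizing over $\mathbf a$ and $\mathbf a'$ gives $J_n(c)\ge J_\infty(c)-2w_n$. ∎

## Appendix A. Clusters of a regular set

Let $d<1$ and $\lambda\in(0,1)$. A *gap* is a bounded component of $\mathbb R\setminus F$. Remove from $[\min F,\max F]$ all gaps longer than $\lambda^j$. The remaining closed intervals are the *clusters of level $j$*. The only cluster of level $0$ is the *root*. The *children* of a cluster of level $j$ are the clusters of level $j+1$ inside it.

**Lemma A.1.** *A cluster $Q$ of level $j$ satisfies $|Q|\asymp\lambda^j$ and $\mu(Q)\asymp\lambda^{jd}$, and it has $\asymp\lambda^{-d}$ children. The constants depend only on $d$ and $C_0$.*

*Proof.* A ball of radius $\lambda^j$ centred in $F\cap Q$ meets $F$ only inside $Q$. So $\mu(Q)\gtrsim\lambda^{jd}$. Since $\mu(Q)\lesssim|Q|^d$, this gives $|Q|\gtrsim\lambda^j$.

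No gap in $Q$ is longer than $\lambda^j$, so there are at least $|Q|/(4\lambda^j)$ disjoint balls of this kind. Hence $|Q|\lambda^{-j}\lambda^{jd}\lesssim\mu(Q)\lesssim|Q|^d$. As $d<1$, we get $|Q|\lesssim\lambda^j$, and then $\mu(Q)\lesssim\lambda^{jd}$. Comparing masses gives the number of children. ∎

We fix $\lambda$ so small that every cluster has at least two children. Let $B\lesssim\lambda^{-d}$ bound the number of children. If $d<1/2$ we also require $B\lambda^{1/2}\le1/8$.

## Appendix B. Crossing estimates

We prove Lemma 3.1. Splitting into dyadic annuli and using (R), we have for $0<\delta\le1$
$$
I(\delta):=\sup_s\int\frac{\mu(dt)}{\sqrt{\delta+|t-s|}}\lesssim\begin{cases}1,&d>1/2,\\ \log(2/\delta),&d=1/2,\\ \delta^{d-1/2},&d<1/2.\end{cases}\tag{13}
$$
The process $W$ is a $(\mathcal G_t)$-Brownian motion, and $b$ is $\mathcal G_0$-measurable.

*Proof of (a).* For $t>\tau$ we have $\mathbb P(|X_t|\le\varepsilon\mid\mathcal G_\tau)\le\min(1,\varepsilon/\sqrt{t-\tau})$. So the left side of (a) is at most $C\varepsilon^2I(\varepsilon^2)\lesssim R(\varepsilon)$. ∎

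For a closed interval $Q$ with left endpoint $t_Q$, let $N(Q)$ be the number of jumps in $Q$, and put $O_Q=L|Q|^{1/2}+\operatorname{osc}_QW$. Consider the values of $b$ at $t_Q$ and at the jump times in $Q$; there are at most $1+N(Q)$ of them. Let $G_Q$ be the event that $W_{t_Q}$ is within $O_Q$ of one of these values. By the intermediate value theorem, for $u<v$ in $Q$,
$$N_u=N_v\ \text{ and }\ X_uX_v<0\quad\Longrightarrow\quad G_Q\text{ occurs and }O_Q\ge|X_u-X_v|.\tag{14}$$

*Proof of (b).* Put $N'=N_1-N_s$, and take points $t_l$ as in the definition of $\chi_\varepsilon(s)$. At most $N'$ of the intervals $(t_{l-1},t_l]$ contain a jump.

To each of the others, assign the smallest closed dyadic subinterval of $[s,s+1]$ containing it. The midpoint of that subinterval lies in $(t_{l-1},t_l)$, so the assignment is injective. By (14),
$$\chi_\varepsilon(s)\le N'+\sum_Q\mathbf 1_{G_Q\cap\{O_Q\ge\varepsilon\}}.$$
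The sum is over the dyadic intervals that meet $F$, intersected with $[0,1]$.

Let $Q$ belong to the generation of length $\delta$. The variable $O_Q$ is independent of $\mathcal G_{t_Q}$, and $O_Q/\sqrt\delta$ has uniformly bounded moments of each order. Bounding the density of $W_{t_Q}$ when $t_Q>s$, we get
$$
\mathbb P(G_Q,\ O_Q\ge\varepsilon\mid\mathcal G_s)\lesssim(1+N')\,\frac{\sqrt\delta}{\sqrt{\delta+t_Q-s}}\,\min\Big(1,\frac\delta{\varepsilon^2}\Big).
$$
The $\delta$-neighbourhoods of these intervals have mass at least $\gamma\delta^d$ and bounded overlap. So the sum over one generation is at most
$$C(1+N')\,\delta^{1/2-d}I(\delta)\min(1,\delta/\varepsilon^2).$$
Sum over $\delta=2^{-j}$ and use (13). ∎

*Proof of (c).* Condition on $\mathcal G_s$ and replace $b_t$ by $b_{t\vee s}$. Then $b$ is a fixed function, and only the $N'$ jumps after $s$ need to be counted in $N(Q)$ and $G_Q$.

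Fix $k$ and $\eta\in(0,1]$. For a cluster $Q$ of level $j\le k$, put
$$
\Xi_Q=\prod_P(1+\eta\mathbf 1_{G_P}),\qquad\Phi_Q=\int_{\mathbb R}\mathbb E_{t_Q,x}[\Xi_Q-1]\,dx.
$$
The product is over the clusters $P\subset Q$ of level at most $k$. Under $\mathbb E_{t,x}$, $W$ is a Brownian motion started from $x$ at time $t$. We claim that, for a small $\eta$ independent of $k$ and $b$,
$$\Phi_Q\le B^{-1}2^{N(Q)}\lambda^{j/2}.\tag{15}$$

We use downward induction on $j$. We have
$$\Xi_Q-1\le\eta\mathbf 1_{G_Q}+2\sum_{\mathcal J}\prod_{P\in\mathcal J}(\Xi_P-1),$$
where $\mathcal J$ runs over the nonempty sets of children of $Q$. The sum is absent if $j=k$. The first term contributes at most $C\eta2^{N(Q)}\lambda^{j/2}$ to $\Phi_Q$.

Lebesgue measure is invariant for $W$, and the transition density from one child to a later one is at most $\lambda^{-(j+1)/2}$. So the product indexed by $\mathcal J$ contributes at most
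$$\lambda^{-(j+1)(|\mathcal J|-1)/2}\prod_{P\in\mathcal J}\Phi_P\le B^{-|\mathcal J|}2^{N(Q)}\lambda^{(j+1)/2}.$$
Since $(1+1/B)^B-1\le2$, we obtain
$$\Phi_Q\le2^{N(Q)}\lambda^{j/2}\big(C\eta+4\lambda^{1/2}\big).$$
As $4\lambda^{1/2}\le1/(2B)$, this proves (15) when $C\eta\le1/(2B)$.

Assign to each sign change without a jump the smallest cluster containing its two times. The sign change straddles a gap between children of that cluster, so each cluster is used at most $B$ times. By (14),
$$\chi_0(s+\delta)\le N'+B\sum_Q\mathbf 1_{G_Q}.$$
Apply (15) to the root and let $k\to\infty$. For $m\ge1$, Markov's inequality gives
$$\int_{\mathbb R}\mathbb P_{0,x}\big(\chi_0(s+\delta)\ge N'+m\big)\,dx\lesssim2^{N'}e^{-\gamma m}.$$

Given $\mathcal G_s$, the density of $W_{s+\delta}$ is at most $\delta^{-1/2}$. Using the invariance of Lebesgue measure again,
$$\mathbb P(\chi_0(s+\delta)\ge N'+m\mid\mathcal G_s)\lesssim\delta^{-1/2}2^{N'}e^{-\gamma m}.$$
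The variable $N'$ is Poisson with mean at most $A_1$, and it is independent of $\mathcal F_s$. Part (c) follows. ∎

## Appendix C. Controlled Markov chains

Let $E$ be finite, and let $\zeta_t$ be the last mark up to time $t$, with $\zeta_0$ fixed. Take
$$\xi=G(\zeta_1),\qquad f^\pm_t=f(\zeta_t)\pm h(W_t),\qquad\rho^\pm_t(e)=\rho^\pm(\zeta_{t-},e).$$
Put
$$K_0=\|G\|_\infty+(\|f\|_\infty+1)A_1,\qquad\varrho=\max_x\int_E|\rho^+-\rho^-|(x,e)\,\phi(de).$$

**Proposition C.1.** *If (R) holds with $d\ge1/2$, and $2K_0\varrho\le1$, then (T) holds.*

*Proof.* The last computation in Proposition 2.1 applies to every predictable $\{\pm1\}$-valued control. So $\bar Y$ is the optimal value over such controls. Since $(p,W)$ has independent increments, $\bar Y_t=u(t,\zeta_t,W_t)$ for a deterministic function $u$ with $|u|\le K_0$.

The kernels do not depend on $W$. Using the same control from two initial values of $W$ therefore shows that $u$ is $A_1$-Lipschitz in $w$. Under any control, a jump in $(s,t]$ has probability at most $M(A_t-A_s)$. Dynamic programming then gives
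$$|u(t,x,w)-u(s,x,w)|\le A_1|t-s|^{1/2}+C(A_t-A_s)\lesssim|t-s|^{1/2},$$
where the last step uses $d\ge1/2$.

Reading $\bar U$ from the jumps of $\bar Y$, we find $\Delta_t=2h(W_t)+\Psi(t,\zeta_{t-},W_t)$, where
$$\Psi(t,x,w)=\int_E\big(u(t,e,w)-u(t,x,w)\big)(\rho^+-\rho^-)(x,e)\,\phi(de).$$
The function $\Psi$ is bounded by $1$, is $1$-Lipschitz in $w$, and is $1/2$-Hölder in $t$. So $2h+\Psi$ has slope in $[1,3]$ on $[-1,1]$. Outside this interval it has the sign of $w$ and modulus in $[1,3]$. It has a unique zero $\beta(t,x)\in[-\frac12,\frac12]$, which is $1/2$-Hölder in $t$. Thus (T) holds with $b_t=\beta(t,\zeta_t)$. ∎
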